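# The Price of Split-Proof Shapley Values in Collaborative Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Zhu (2024) showed that the Shapley value rewards federated learning agents for splitting their data across fake identities. The marginal contribution (MC) mechanism removes this incentive but leaves surplus undistributed. We determine how much of that surplus can be recovered by redesigning the game to which the Shapley value is applied. The platform may replace the concave learning curve by any anonymous function of the declared sample counts that does not exceed it. This covers changes to the training algorithm, shared synchronization costs, identity fees and MC itself. We require that neither splitting nor withholding data is ever profitable.

Suppose that there are at most $N$ samples and that the learning curve is bounded. Over all multi-choice Shapley weights, the largest fraction of the surplus that can be guaranteed to the agents is $(2+o(1))/\ln N$. A Banzhaf value attains it, whereas MC guarantees $\Theta(N^{-1/2})$ on the curve of Qi and Zhu. With their linear weights, the optimal fraction is $\Theta(1/(\log N\log\log N))$. For the unbounded curve $n^\beta$, $0<\beta<1$, the optimum over all weights tends to $\beta2^{1-\beta}$, against $\beta$ for MC.

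For bounded curves and at most $K$ agents, the optimum for the classical Shapley value is $\Theta(K2^{-K}+1/\log N)$. Linear weights then achieve $\Omega(1/(\log K\log\log N))$, which we prove optimal only up to a factor $O(\log\log N)$.

## 1. Introduction

A federated learning (FL) platform trains one model on data held by many agents and divides the resulting surplus among them. It can often verify how many samples an account contributes, but not who owns the account. Qi and Zhu (2024) study this situation in their multi-action collaborative federated learning (MCFL) framework. They prove that the multi-choice Shapley value makes splitting profitable when the surplus is strictly concave in the number of samples. They also prove that MC is immune to splitting.

This immunity is expensive. On their learning curve $v(n)=v^*-\gamma/\sqrt n$, two agents with $N/2$ samples each create a surplus close to $v^*$, and MC pays them $O(N^{-1/2})$ in total.

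Their impossibility result takes the characteristic function as given, although a platform controls it. The platform can charge for synchronization, ignore small accounts, or train less accurately when participation looks fragmented. It can then divide the remaining surplus by the exact Shapley value. This leads to three questions. *(1) Can such a redesign make the Shapley value robust to splitting? (2) What fraction of the surplus can the agents keep? (3) Does the answer depend on the weights of the multi-choice value?*

### 1.1. Main Contributions and Outline

We answer these questions for anonymous designs that depend on declared sample counts and need no subsidy. Robustness means that honest, full participation is a weakly dominant strategy. Table 1 lists the results for bounded concave learning curves.

**Table 1.** Worst-case fraction of the surplus paid out by robust designs, with at most $N$ samples.

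| Mechanism | Any number of agents | At most $K\ge2$ agents |
|---|---|---|
| MC on $v^*-\gamma/\sqrt n$ | $\Theta(N^{-1/2})$ | $\Theta(N^{-1/2})$ |
| Best design, constant weights | $(2+o(1))/\ln N$, optimal over all weights | $\Theta(K2^{-K}+1/\log N)$ |
| Best design, linear weights | $\Theta\big(\frac1{\log N\log\log N}\big)$ | $\Omega\big(\frac1{\log K\log\log N}\big)$ and $O\big(\frac1{\log K}\big)$ |

Thus the polynomial loss of MC can be reduced to a logarithmic loss, and no further. The impossibility bounds hold even when training is free, so a faster FL algorithm cannot remove them.

A design may assign a separate value to every multiset of sample counts, and we do not assume that it is concave or submodular. The proofs therefore work directly with the incentive constraints. A birth chain gives the sharp constant $2$. For linear weights, a multiscale sequence of splits forces a further factor $\log\log N$, and a potential based on the two largest identities matches it.

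Section 2 reviews related work, and Section 3 gives the model. Section 4 treats general weights, and Section 5 treats linear weights. Section 6 considers small coalitions. All proofs are in the appendices.

## 2. Literature Review

**Shapley Values and Potentials.** Hart and Mas-Colell (1989) wrote the Shapley value as the marginal contribution to a potential. Conversely, every rule with a potential is the Shapley value of an auxiliary game (Calvo and Santos 1997), and the Banzhaf value is an example (Dragan 1996). The multi-choice value is due to Hsiao and Raghavan (1993), and Hsiao and Liao (2008) studied its potential. Lemma 3.1 restates these known facts. Our contribution is to optimize over all potentials subject to incentive and budget constraints.

**False Names in Data Valuation.** The closest work is Qi and Zhu (2024). Their Section 7.1 considers one modified game, which subtracts a synchronization cost from the surplus. Burnat and Davidson (2026) show that Shapley payments on a fixed game conflict with false-name-proofness, and they explicitly leave changes to the utility function outside their scope. Han et al. (2023) characterize semivalues that resist replication. Ohta et al. (2008) avoid false names by valuing skills instead of identities. We retain the Shapley value over declared identities and allow the game to change.

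**Merging Axioms and Sybil-Proof Rewards.** Lehrer (1988) and Casajus (2012) characterize the Banzhaf value through its behavior when two players merge. This is the idea behind its appearance here, and Lemma D.1 is an inequality version of it. Mazorra and Della Penna (2023) prove that a Sybil-proof rule that sees only the number of identities can distribute at most a fraction $K2^{1-K}$ of a fixed prize among $K$ agents, and that this is attainable. Their rule is one component of our construction. Theorem 6.1 shows how much verifiable sample counts add to it within the classical Shapley family.

## 3. The MCFL Framework with a Designed Characteristic Function

### 3.1. Agent

The *learning curve* $v$ is nondecreasing and concave on the nonnegative integers, with $v(0)=0<v(1)$. It is *bounded* if $v^*:=\lim_n v(n)<\infty$. An example is $v(n)=v^*-\gamma/\sqrt n$ for $n\ge1$, with $0<\gamma\le v^*/2$. Asymptotic statements keep $v$ fixed, and their constants may depend on $v$.

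Fix a bound $N\ge4$ on the total number of samples. A *profile* $\tau$ is a multiset of positive integers with sum $|\tau|\le N$. It lists the sample counts of the declared identities. We write $(\rho,a)$ for $\rho$ with one more identity of size $a$, with $(\rho,0)=\rho$. We write $a^{[j]}$ for $j$ identities of size $a$.

An agent with $a$ samples may declare any profile $\sigma$ with $|\sigma|\le a$, including the empty one. It collects the payments of all its identities.

### 3.2. Platform

A *weight function* satisfies $\alpha(0)=0$ and $1=\alpha(1)\le\alpha(2)\le\cdots$. *Constant weights*, $\alpha(j)=1$ for $j\ge1$, give the classical Shapley value. *Linear weights*, $\alpha(j)=j$, are the choice of Qi and Zhu.

**Definition 3.1 (Design).** A *design* is a real function $w$ on profiles with $w(\emptyset)=0$ and $w(\tau)\le v(|\tau|)$. The platform divides $w(\tau)$ by the multi-choice Shapley value, as follows. View $\tau$ as a vector, and define dividends $d$ by $w(x)=\sum_{0\ne\sigma\le x}d(\sigma)$ for all integer vectors $0\le x\le\tau$, ignoring zero entries. Identity $k$ receives
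$$\sum_{0\ne\sigma\le\tau}\frac{\alpha(\sigma_k)}{\sum_l\alpha(\sigma_l)}\,d(\sigma).$$

This is the dividend form of the value of Hsiao and Raghavan (1993). The payments sum to $w(\tau)$. Let $\psi(a\mid\rho)$ denote the payment to an identity of size $a$ when the other identities form $\rho$, with $\psi(0\mid\rho)=0$.

**Definition 3.2 (Robustness).** A design is *robust* if, whenever $|\rho|+a\le N$ and $\sigma=(b_1,\dots,b_s)$ has $s\ge0$ and $|\sigma|\le a$,
$$\sum_{i=1}^s\psi(b_i\mid\rho,\sigma_{-i})\le\psi(a\mid\rho).\tag{1}$$

The best guarantee for coalitions of at most $K$ agents is
$$\mathcal E_\alpha(N,K):=\sup_{w\text{ robust}}\ \min_\tau\frac{w(\tau)}{v(|\tau|)},$$
where $\tau$ ranges over nonempty profiles with at most $K$ identities. The design may depend on $v$, $N$ and $K$. We put $\mathcal E_\alpha(N):=\mathcal E_\alpha(N,N)$, and use the subscripts "const" and "lin" for the two weight functions above.

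### 3.3. Learning Algorithms as Designs

We interpret $w(\tau)$ as the net surplus that the platform makes available at profile $\tau$. Sharing the training cost gives $w(\tau)=v(|\tau|)-cN_{\rm sync}(\tau)$. Fees, minimum account sizes and algorithms whose accuracy falls under fragmentation give other designs. The next lemma shows that marginal contribution rules belong to the same family.

**Lemma 3.1 (Potential).** *Fix $\alpha$. There is a linear bijection $w\leftrightarrow P$ on the functions of profiles that vanish at $\emptyset$, such that the payments under $w$ are*
$$\psi(a\mid\rho)=\sum_{j=1}^a\alpha(j)\,[P(\rho,j)-P(\rho,j-1)].\tag{2}$$

MC is the constant-weight design with $P(\tau)=v(|\tau|)$. Write $\Delta v(n)=v(n)-v(n-1)$. By concavity, the guarantee of MC is $\min_{n\le N}n\Delta v(n)/v(n)$. This is $\Theta(N^{-1/2})$ for $v^*-\gamma/\sqrt n$, and it tends to $\beta$ for $n^\beta$.

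## 4. Optimal Robust Mechanisms

Let $H_n=\sum_{j\le n}1/j$ and $V(n)=\sum_{j\le n}v(j)/j$. Let $B_n$ be binomial with parameters $n$ and $1/2$.

### 4.1. A Limit for Every Design

**Theorem 4.1 (Limit of Redesign).** *For every weight function, every robust design $w$ and every $n\le N$,*
$$\sum_{j=1}^n\frac{w(1^{[j]})}{j}\le2\,\mathbb E\,v(B_n).$$
*Consequently, $\mathcal E_\alpha(N,K)\le2\,\mathbb E\,v(B_n)/V(n)$ for $1\le n\le K\le N$.*

For a bounded curve, the right side of the display is at most $2v^*$. A design that always paid out a fixed fraction of the surplus would make the left side grow like $\ln n$. The proof uses only one kind of deviation, in which an agent moves a single sample to a second account.

### 4.2. Mechanisms That Attain the Limit

Let $Y_\tau$ be the total size of a uniformly random subset of the identities in $\tau$.

**Proposition 4.2 (Banzhaf Payments).** *Let $g(n)=\int(1-(1-t)^n)\,\mu(dt)$, where $\mu$ is a positive measure on $(0,1]$ with $\int t\,\mu(dt)<\infty$. With constant weights, the potential $P(\tau)=2\,\mathbb E\,g(Y_\tau)$ gives the payments*
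$$\psi(a\mid\rho)=\mathbb E\,[g(Y_\rho+a)-g(Y_\rho)].$$
*They satisfy (1), and for $|\tau|=n\ge1$ their total satisfies*
$$n\int t(1-t/2)^{n-1}\mu(dt)\le w(\tau)\le g(n).$$

**Theorem 4.3 (Optimal Guarantee).** *Let $\mathcal E^*(N)=\sup_\alpha\mathcal E_\alpha(N)$.*

*(i) For every learning curve, with $c_N=\min_{1\le n\le N}v(n)/V(n)$,*
$$c_N\le\mathcal E_{\rm const}(N)\le\mathcal E^*(N)\le2c_N.$$

*(ii) If $v$ is bounded, then $\mathcal E_{\rm const}(N)$ and $\mathcal E^*(N)$ both equal $(2+o(1))/\ln N$.*

*(iii) If $v(n)=n^\beta$ with $0<\beta<1$, then*
$$\beta2^{1-\beta}\le\mathcal E_{\rm const}(N)\le\mathcal E^*(N)\le\frac{\beta2^{1-\beta}}{1-N^{-\beta}},\qquad\mathcal E_{\rm lin}(N)\le\beta+o(1).$$

In part (ii), the platform pays the Banzhaf value of a multiple of $1+H_n$. In part (iii), it pays the Banzhaf value of $v$ itself. For $v(n)=\sqrt n$, this raises the limiting guarantee from $1/2$ to $1/\sqrt2$. Part (iii) also shows that, on power curves, no design with linear weights asymptotically improves on the guarantee of MC.

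These mechanisms support the same honest participation as MC and therefore have the same training cost. If $v$ is strictly concave, mixing them with an arbitrarily small amount of MC makes honesty strictly optimal.

## 5. The Multi-Choice Shapley Value with Linear Weights

For bounded curves, the limit of Theorem 4.1 cannot be reached with linear weights, even up to a constant factor.

### 5.1. An Additional Loss

**Theorem 5.1 (Limit under Linear Weights).** *Let $v$ be bounded. Every robust design with linear weights has a nonempty profile $a^{[j]}$, with $a\ge2^{\lfloor(\log_2N)^{1/3}\rfloor}$, at which*
$$w(a^{[j]})\le\frac{(12+o(1))\,v^*}{\ln N\,\ln\ln N}.$$
*The $o(1)$ term does not depend on the design.*

The datasets in this profile grow with $N$, so a fixed minimum account size does not avoid the loss.

In the proof, a large agent splits off identities at successive scales. It cannot profit from doing so. At some scale, therefore, further identities add very little potential in its presence. Large honest coalitions must still be paid, and this forces a substantial payment to the large agent on each of $\Omega(\log\log N)$ consecutive dyadic scales. The sum of these payments must fit within the budget.

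### 5.2. A Matching Construction

**Theorem 5.2 (Construction under Linear Weights).** *Let $v$ be bounded, $1\le K\le N$, $L=1+\lfloor\log_2N\rfloor$ and $\lambda=\lceil\log_2L\rceil$. Then*
$$\mathcal E_{\rm lin}(N,K)\ge\frac{v(1)}{v^*}\cdot\frac1{4e(\lambda+3)(1+\lceil\log_2K\rceil)}.$$

The design rounds sizes randomly to powers of two. It rewards the largest identity for its lead over the second largest, and nearly stops increasing that reward after $\lambda$ doublings. Equation (2) then forces a payment of $2^{-\lambda}$ per doubling to the second largest identity. With $L$ possible doublings, the choice $\lambda\approx\log_2L$ makes it affordable to offset the resulting incentive to split. This design concentrates payments on the largest contributors. Its purpose is to establish the rate.

**Corollary 5.2.1.** *For every bounded learning curve, $\mathcal E_{\rm lin}(N)=\Theta\big(1/(\log N\log\log N)\big)$.*

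## 6. Extensions

### 6.1. Coalitions with Few Agents

The preceding limits use large coalitions. With constant weights, the logarithmic loss already occurs with $O(\log\log N)$ agents of similar size.

**Theorem 6.1 (Few Agents).** *Let $v$ be bounded, and let $K,L,m$ be positive integers with $2^LmK\le N$. Every robust design with constant weights has a profile $\tau$ of $K$ identities, with sizes in $\{a,2a\}$ for some $a\ge m$, such that*
$$w(\tau)\le v^*\big(K2^{1-K}+12/L\big).$$
*Moreover, $\mathcal E_{\rm const}(N,K)=\Theta(K2^{-K}+1/\log N)$, uniformly for $2\le K\le N$.*

The comparison between the two weight functions now reverses. For $K=\lceil\log_2N\rceil$, constant weights guarantee only $\Theta(1/\log N)$. By Theorem 5.2, linear weights guarantee $\Omega(1/(\log\log N)^2)$.

### 6.2. Comparison with Proportional Sharing

Dividing $v(|\tau|)$ in proportion to sample counts is budget balanced and neutral to splitting, as Qi and Zhu observe. They set it aside because it violates their null player axiom. Our bounds measure the price of retaining the Shapley form, and they do not apply to arbitrary payment rules.

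## 7. Conclusions

Redesigning the characteristic function can make the Shapley value robust to data splitting. For bounded learning curves, the best guarantee is $(2+o(1))/\ln N$, and linear weights lose a further factor of order $\log\log N$. These are worst-case guarantees, and MC can pay more at particular profiles.

One rate in Table 1 remains undetermined. For linear weights and few agents, Theorems 4.1 and 5.2 differ by a factor of order $\log\log N$. Our results also do not cover designs that tolerate some splitting in equilibrium or that inspect the content of the data.

## Appendix A. Proof of Lemma 3.1

Möbius inversion gives
$$d(\sigma)=\sum_{S\subseteq\operatorname{supp}\sigma}(-1)^{|S|}w(\sigma-\mathbf 1_S).$$
Thus $d(\sigma)$ depends only on the multiset of positive entries of $\sigma$. Define
$$P(\tau)=\sum_{0\ne\sigma\le\tau}\frac{d(\sigma)}{\sum_l\alpha(\sigma_l)}.$$
Taking dividends, rescaling them and summing them are linear bijections. The difference $P(\tau_{-k},j)-P(\tau_{-k},j-1)$ collects exactly the terms with $\sigma_k=j$. Multiplying by $\alpha(j)$ and summing over $1\le j\le\tau_k$ gives (2). ∎

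We use two consequences throughout. Nonnegative combinations of potentials preserve (1). Also, (1) with $s\le1$ says that payments are nonnegative and nondecreasing in size. By (2), the potential of a robust design therefore never decreases when an identity is added or enlarged.

## Appendix B. Proofs for Section 4

### B.1. Proof of Theorem 4.1

Define
$$U(a\mid\rho)=P(\rho,a)+\psi(a\mid\rho),\qquad p_j=\frac{\alpha(j)}{1+\alpha(j)}\ge\frac12.$$
For $a\ge0$, robustness gives $\psi(a\mid\rho,1)+\psi(1\mid\rho,a)\le\psi(a+1\mid\rho)$. Since $\psi(1\mid\rho,a)=P(\rho,a,1)-P(\rho,a)$, this reads
$$U(a\mid\rho,1)\le P(\rho,a)+\psi(a+1\mid\rho).$$
Put $\delta=P(\rho,a+1)-P(\rho,a)$. By (2), the right side equals $U(a\mid\rho)+\alpha(a+1)\delta$, while $U(a+1\mid\rho)=U(a\mid\rho)+(1+\alpha(a+1))\delta$. Hence
$$U(a\mid\rho,1)\le(1-p_{a+1})\,U(a\mid\rho)+p_{a+1}\,U(a+1\mid\rho).\tag{3}$$

Let $X_t$ be the Markov chain with $X_0=0$ that moves from $a$ to $a+1$ with probability $p_{a+1}$ and otherwise stays. By (3), $\mathbb E\,U(X_t\mid1^{[n-t]})$ is nondecreasing for $0\le t\le n$. All profiles involved have at most $n$ samples. Therefore
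$$P(1^{[n]})=U(0\mid1^{[n]})\le\mathbb E\,U(X_n\mid\emptyset).$$
By symmetry, $P(1^{[j]})-P(1^{[j-1]})=w(1^{[j]})/j$. The left side is thus the sum in the theorem.

Write $w(j)$ for the value of a single identity of size $j$. By (2), $\Delta w(j)=\alpha(j)\Delta P(j)$, so $U(a\mid\emptyset)=\sum_{j\le a}\Delta w(j)/p_j$. Set
$$h_j=\frac{\Pr(X_n\ge j)}{p_j}=\sum_{t=0}^{n-1}\Pr(X_t=j-1).$$
The sequence $h_j$ is nonincreasing because $p_j$ is nondecreasing, and $h_{n+1}=0$. Summation by parts and $w(j)\le v(j)$ give
$$P(1^{[n]})\le\sum_{j=1}^nh_j\Delta w(j)=\sum_{j=1}^n(h_j-h_{j+1})w(j)\le\sum_{j=1}^nh_j\Delta v(j).\tag{4}$$
The last sum equals $\sum_{t<n}\mathbb E\,\Delta v(X_t+1)$. Since every $p_j\ge1/2$, the variable $X_t$ stochastically dominates $B_t$. By concavity, this sum is at most $\sum_{t<n}\mathbb E\,\Delta v(B_t+1)=2\,\mathbb E\,v(B_n)$.

Finally, if $w(1^{[j]})\ge\eta\,v(j)$ for all $j\le n$, then $\eta V(n)\le2\,\mathbb E\,v(B_n)$. ∎

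### B.2. Proof of Proposition 4.2

The payment formula follows from $P(\rho,a)=\mathbb E\,g(Y_\rho+a)+\mathbb E\,g(Y_\rho)$. It can be written as
$$\psi(a\mid\rho)=2\int\frac{1-(1-t)^a}{2}\prod_{b\in\rho}\frac{1+(1-t)^b}{2}\,\mu(dt).$$
For fixed $t$, mark each sample independently with probability $t/2$. Call a set of samples *odd* if it contains an odd number of marks. The integrand is the probability that the identity of size $a$ is the only odd identity.

If an agent declares $\sigma$, the integrands of its identities sum to the probability that exactly one of them is odd and no identity of $\rho$ is odd. This event implies that its $|\sigma|$ samples together are odd. That has probability $(1-(1-t)^{|\sigma|})/2\le(1-(1-t)^a)/2$, independently of $\rho$. This proves (1).

Taking $\rho=\emptyset$ in (1) gives $w(\tau)\le g(n)$. If exactly one sample is marked, then exactly one identity is odd. This has probability $n(t/2)(1-t/2)^{n-1}$, which gives the lower bound. ∎

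We need two special cases. Let $\tau$ have $s\ge1$ identities and $n$ samples.

- **(a)** For the point mass at $1$, we have $g(n)=1$ and $w(\tau)=s2^{1-s}$. This is the rule of Mazorra and Della Penna (2023).
- **(b)** For $\mu(dt)=dt/t$, we have $g(n)=H_n$ and $w(\tau)\ge2-2^{1-n}$.

### B.3. Proof of Theorem 4.3

*(i)* The upper bound follows from Theorem 4.1 and $B_n\le n$. For the lower bound, take $P(\tau)=c_NV(|\tau|)$ with constant weights. The function $V$ is increasing and concave, because $v(j)/j$ is positive and nonincreasing. With $r=|\rho|$ and $b=|\sigma|\le a$, concavity gives
$$\sum_i[V(r+b)-V(r+b-b_i)]\le V(r+b)-V(r)\le V(r+a)-V(r).$$
This proves (1). With $r=0$, it also gives $w(\tau)\le c_NV(n)\le v(n)$ for $n=|\tau|$. Each identity receives at least $c_N\tau_k\Delta V(n)=c_N\tau_kv(n)/n$. Hence $w(\tau)\ge c_Nv(n)$.

*(ii)* Since $V(N)\sim v^*\ln N$, Theorem 4.1 gives the upper bound. For the lower bound, add the measures in (a) and (b), and multiply by
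$$c=\min_{1\le n\le N}\frac{v(n)}{1+H_n}.$$
Then $w(\tau)\le c(1+H_n)\le v(n)$ and $w(\tau)\ge c(s2^{1-s}+2-2^{1-n})\ge2c$. The guarantee is at least $2c/v^*$.

Since $c\to0$, the minimizing $n$ tends to infinity with $N$. Thus $c\ge(v^*-o(1))/(1+H_N)$, which proves the claim.

*(iii)* Jensen's inequality gives $\mathbb E\,B_N^\beta\le(N/2)^\beta$, and $V(N)\ge(N^\beta-1)/\beta$. Theorem 4.1 now gives the bound on $\mathcal E^*$.

For the lower bound, use
$$n^\beta=\frac{\beta}{\Gamma(1-\beta)}\int_0^\infty(1-e^{-un})u^{-1-\beta}\,du.$$
After the substitution $t=1-e^{-u}$, Proposition 4.2 applies with $g=v$. Let $Z$ be an independent uniform variable on $[0,1]$. The lower bound in that proposition equals
$$n\,\mathbb E\,\Delta v(B_{n-1}+1)=n\beta\,\mathbb E\,(B_{n-1}+Z)^{\beta-1}\ge n\beta(n/2)^{\beta-1}=\beta2^{1-\beta}v(n),$$
again by Jensen's inequality.

For linear weights, $h_j\le1+1/j$ in (4), and $\Delta v(j)\le j^{\beta-1}$. Hence $P(1^{[N]})\le N^\beta+\sum_{j\ge1}j^{\beta-2}=N^\beta+O(1)$. Dividing by $V(N)$ gives $\mathcal E_{\rm lin}(N)\le\beta+o(1)$. ∎

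## Appendix C. Proofs for Section 5

### C.1. Proof of Theorem 5.1

Normalize $v^*=1$, and fix a robust design with linear weights.

**Lemma C.1.** *The following hold whenever the profiles involved have at most $N$ samples.*

*(a) For $a\ge1$, $\ \psi(a\mid\rho)/a\le P(\rho,a)-P(\rho)\le\psi(a\mid\rho)$.*

*(b) For $1\le b\le a$, $\ P(\rho,a)-P(\rho)\le\psi(b\mid\rho)+\psi(a\mid\rho)/b$.*

*(c) $\psi(x\mid\rho)=\sum_{a=0}^{x-1}[P(\rho,x)-P(\rho,a)]$, and every term is nonnegative.*

*(d) If $\rho$ contains $n$ identities of size $a$, then $\psi(a\mid\rho)\le1/(n+1)$.*

*Proof.* The increments of $P$ in (2) are nonnegative, and the $j$-th has weight $j$. This gives (a). Treating $j\le b$ and $j>b$ separately gives (b). Summation by parts gives (c). In (d), the $n+1$ identities of size $a$ receive equal payments, and all payments are nonnegative with total at most $1$. ∎

**Parameters.** Put
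$$T=\lfloor(\log_2N)^{1/3}\rfloor,\quad Q=8^T,\quad J=2Q^{T+2},$$
$$A=\lfloor N/2\rfloor,\quad R=\lfloor N/(8Q)\rfloor,\quad M=\lfloor R/Q\rfloor.$$
Let $a_t=2^{T+t}$ for $0\le t\le T$, and let $a_{T+1}=R$. For $0\le t\le T+1$, let $n_t=Q^{T+2-t}$, and let $\rho_t$ consist of $n_s$ identities of size $a_s$ for each $0\le s\le t$. Define
$$x_t=A-|\rho_t|,\qquad\pi_t=P(\rho_t,x_t).$$

Each $\rho_t$ has fewer than $J$ identities. Also $J=N^{o(1)}$ and $M=N^{1-o(1)}$. For large $N$ we therefore have
$$|\rho_{T+1}|\le4^TJ+QR\le N/4,\quad x_t\ge Q,\quad R\ge a_T,\quad J<M,\quad T+1+H_M\le2^T.$$
Every profile below has at most $A+R\le N$ samples.

**Step 1: A sequence of splits.** Start with one identity of size $A$. Split off the identities of $\rho_{T+1}$ one at a time, in increasing order of $t$. A move in stage $t$ turns $(\rho,x+a_t)$ into $(\rho,a_t,x)$. By (1),
$$\psi(a_t\mid\rho,x)\le\psi(x+a_t\mid\rho)-\psi(x\mid\rho,a_t).$$
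Let $D_t\ge0$ be the sum of the left side over the $n_t$ moves of stage $t$. The right sides telescope, so
$$\sum_{t=0}^{T+1}D_t\le\psi(A\mid\emptyset)\le1.$$

**Step 2: The potential grows slowly.** Consider a move in stage $t\ge1$. By monotonicity of $P$ and Lemma C.1(b) and (d),
$$P(\rho,a_t,x)-P(\rho,x+a_t)\le P(\rho,x,a_t)-P(\rho,x)\le\frac1{n_{t-1}}+\frac{\psi(a_t\mid\rho,x)}{a_{t-1}}.$$
Summing over the stage gives
$$\pi_t-\pi_{t-1}\le\frac1Q+\frac{D_t}{a_{t-1}}.\tag{5}$$

**Step 3: Comparison with a large coalition.** Let $\hat\rho=(\rho_{T+1},x_{T+1})$, and let $1\le a\le Q$ and $1\le j\le M$. An agent with $R$ samples can declare $a^{[j]}$, and $\hat\rho$ contains $Q$ identities of size $R$. Hence
$$j\,\psi(a\mid\hat\rho,a^{[j-1]})\le\psi(R\mid\hat\rho)\le1/Q.$$
By Lemma C.1(a), $P(a^{[M]})\le P(\hat\rho,a^{[M]})\le\pi_{T+1}+H_M/Q$. Together with (5) and $(T+1+H_M)/Q\le4^{-T}$, this gives, for $0\le t<T$,
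$$P(a^{[M]})\le\pi_t+G_t,\qquad G_t:=4^{-T}+\sum_{s=t+1}^{T+1}\frac{D_s}{a_{s-1}}.\tag{6}$$
The sizes $a_0,\dots,a_T=4^T$ double at each stage, so
$$\sum_{t=0}^{T-1}a_tG_t\le1+2\sum_sD_s\le3.$$
Fix $t<T$ with $a_tG_t\le3/T$.

**Step 4: The payment to the large identity.** Let $\eta\ge0$ be the minimum of $w(a^{[j]})$ over nonempty profiles with $a\ge2^T$. Consider $a_t\le a<Ta_t$, and note that $Ta_t\le Q\le x_t$.

The profile $(\rho_t,a)$ has at most $J$ identities, each of size at most $a$. Thus $P(\rho_t,a)\le P(a^{[J]})$. By symmetry and Lemma C.1(a),
$$P(a^{[M]})-P(a^{[J]})\ge\sum_{j=J+1}^M\frac{w(a^{[j]})}{ja}\ge\frac{\eta\,(H_M-H_J)}a.$$
With (6), we obtain $\pi_t-P(\rho_t,a)\ge\eta(H_M-H_J)/a-G_t$. Lemma C.1(c) now gives
$$1\ge\psi(x_t\mid\rho_t)\ge\sum_{a=a_t}^{Ta_t-1}\Big(\frac{\eta\,(H_M-H_J)}a-G_t\Big)\ge\eta\,(H_M-H_J)\ln T-3.$$
Since $H_M-H_J\sim\ln N$ and $\ln T\sim\frac13\ln\ln N$, the theorem follows. ∎

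### C.2. Proof of Theorem 5.2

We first define payments on *levels* in $\{0,\dots,L\}$. For a multiset $z$ of levels, let $z_1\ge z_2$ be its two largest elements, padding with zeros if necessary. Put $\theta=2^{-\lambda}\le1/L$ and $\phi(y)=1-2^{-y}$. Define
$$\Phi(z)=\phi(\min\{z_1,z_2+\lambda\})+3\theta\,\phi(z_1),\qquad u(y\mid z)=\sum_{i=1}^y2^i\,[\Phi(z,i)-\Phi(z,i-1)].$$
The $i$-th term of $u$ equals

- $0$ if $i\le z_2$;
- $\theta\,\mathbf 1\{i+\lambda\le z_1\}$ if $z_2<i\le z_1$;
- $\mathbf 1\{i\le z_1+\lambda\}+3\theta$ if $i>z_1$.

Therefore
$$u(y\mid z)=\min\{(y-z_1)^+,\lambda\}+3\theta(y-z_1)^++\theta\big(\min\{y,z_1-\lambda\}-z_2\big)^+.\tag{7}$$
In particular, $u$ is nondecreasing in $y$ and lies in $[0,\lambda+3]$. It vanishes for $y\le z_2$ and is at least $1$ for $y>z_1$.

**Lemma C.2.** *Let $y_1\ge\dots\ge y_s$ be levels, and put $u_i=u(y_i\mid z,y_{-i})$. Then $u_1+2\sum_{i\ge2}u_i\le u(y_1\mid z)$.*

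*Proof.* The case $s=1$ is trivial. For $i\ge3$, two other levels are at least $y_i$, so $u_i=0$.

If $y_2\le z_1$, then $u_2=0$ for the same reason. Identity 1 still faces the largest level $z_1$, and a second largest level of at least $z_2$. By (7), $u_1\le u(y_1\mid z)$.

If $y_2>z_1$, identities 1 and 2 each face a second largest level of at least $z_1$. By (7),
$$u_1\le\min\{y_1-z_1,\lambda\}+3\theta(y_1-y_2)+\theta(y_2-z_1),\qquad u_2\le\theta(y_2-z_1).$$
Hence $u_1+2u_2\le\min\{y_1-z_1,\lambda\}+3\theta(y_1-z_1)\le u(y_1\mid z)$. ∎

**From sizes to levels.** Fix $p\in(0,1]$, and put $\ell(a)=\lfloor\log_2a\rfloor$. Give each identity an independent Bernoulli($p$) coin $\xi$. An identity of size $a\ge1$ has level $\ell(a)+\xi$, and an absent identity has level $0$. Let $P_p(\tau)$ be the expectation of $\Phi$ at these levels.

As an identity grows, it reaches level $i\ge1$ exactly at size $2^{i-\xi}$. By (2) with linear weights,
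$$\psi_p(a\mid\rho)=\mathbb E\big[2^{-\xi}\,u(\ell(a)+\xi\mid z)\big],\tag{8}$$
where $z$ lists the random levels of $\rho$.

**Robustness.** Payments are nonnegative, so abstaining is not profitable. Suppose that an agent with $a$ samples declares $b_1\ge\dots\ge b_s$, with coins $\xi_i$. For $i\ge2$ we have $b_i\le a/2$, so identity $i$ has level at most $\ell(a)$. Condition on all coins, and let $u_i$ be the value of $u$ for identity $i$. The agent's total is $\sum_i2^{-\xi_i}u_i$.

- If $\xi_1=1$, identity 1 has the highest of the agent's levels. By Lemma C.2, the total is at most $\frac12u_1+\sum_{i\ge2}u_i\le\frac12u(\ell(a)+1\mid z)$.
- If $\xi_1=0$, all the agent's levels are at most $\ell(a)$. By Lemma C.2, applied after sorting the levels, the total is at most $\sum_iu_i\le u(\ell(a)\mid z)$.

Taking expectations and comparing with (8) proves (1). With $\rho=\emptyset$, it also shows that the total payment satisfies $w_p(\tau)\le\lambda+3$.

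**Guarantee.** Let $\tau$ be nonempty with at most $K$ identities, and suppose that $n$ of them attain the maximum of $\ell(\tau_k)$. Take $p=2^{-\lceil\log_2n\rceil}$, so that $1/(2n)<p\le1/n$. With probability $np(1-p)^{n-1}\ge1/(2e)$, exactly one of these identities has coin $1$. It then has the strictly highest level and contributes at least $1/2$ in (8). Hence $w_p(\tau)\ge1/(4e)$.

Average $P_p$ over $p=2^{-i}$ for $0\le i\le\lceil\log_2K\rceil$, and multiply by $v(1)/(\lambda+3)$. The result satisfies (1) and $w(\tau)\le v(1)\le v(|\tau|)$ on nonempty profiles. Dividing its guaranteed payout by $v^*$ gives the stated bound. ∎

Corollary 5.2.1 follows from Theorem 5.1, the inequality $v(|\tau|)\ge v(1)$, and Theorem 5.2 with $K=N$.

## Appendix D. Proof of Theorem 6.1

**Lemma D.1.** *For a robust design with constant weights, $0\le P(\tau)\le2\,\mathbb E\,v(Y_\tau)$.*

*Proof.* Nonnegativity was shown in Appendix A. With constant weights, the function of Appendix B.1 is $U(a\mid\rho)=2P(\rho,a)-P(\rho)$. The constraint $\psi(a\mid\rho,b)+\psi(b\mid\rho,a)\le\psi(a+b\mid\rho)$ rearranges to
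$$U(a\mid\rho,b)\le\tfrac12U(a\mid\rho)+\tfrac12U(a+b\mid\rho).$$
Applying this to each identity of $\tau$ in turn gives
$$P(\tau)=U(0\mid\tau)\le\mathbb E\,U(Y_\tau\mid\emptyset)=2\,\mathbb E\,w(Y_\tau)\le2\,\mathbb E\,v(Y_\tau).\qquad∎$$

**Averaging over scales.** Normalize $v^*=1$, and put $\varepsilon=2/L$. Let $a$ be uniform on $\{m,2m,4m,\dots,2^{L-1}m\}$. For $0\le j\le n\le K$, define
$$F_n(j)=\mathbb E\,P\big(a^{[n-j]},(2a)^{[j]}\big).$$
For $j<n$, put $\delta_n(j)=F_n(j)-F_{n-1}(j)$ and $e_n(j)=F_n(j+1)-F_n(j)$. Both are nonnegative. The average over scales telescopes, so Lemma D.1 gives
$$\sum_{j<n}e_n(j)=F_n(n)-F_n(0)=\frac{P\big((2^Lm)^{[n]}\big)-P\big(m^{[n]}\big)}L\le\varepsilon.\tag{9}$$

Against $n-1$ other identities, $j$ of which have size $2a$, an identity of size $a$ has expected payment $\delta_n(j)$. An identity of size $2a$ has expected payment $\delta_n(j)+e_n(j)$. Splitting the latter in half is not profitable, so
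$$2\delta_{n+1}(j)\le\delta_n(j)+e_n(j)\qquad(j<n<K).\tag{10}$$

**Solving the recursion.** Since $\delta_1(0)\le1$, induction with (9) and (10) gives $\delta_n(0)\le2^{1-n}+\varepsilon$. By (9) and monotonicity,
$$\delta_{n+1}(n)\le F_{n+1}(0)+\varepsilon-F_n(0)\le2^{-n}+2\varepsilon.$$
Let $S_n=\sum_{j<n}\delta_n(j)$. Summing (10) over $j<n$ and adding the last bound gives
$$S_{n+1}\le\tfrac12S_n+2^{-n}+\tfrac52\varepsilon.$$
Since $S_1\le1$, induction yields $S_K\le K2^{1-K}+5\varepsilon$.

Now add the payments at the $K+1$ profiles with $K$ identities:
$$\sum_{j=0}^K\mathbb E\,w\big(a^{[K-j]},(2a)^{[j]}\big)=\sum_{j<K}\Big[(K-j)\delta_K(j)+(j+1)\big(\delta_K(j)+e_K(j)\big)\Big]\le(K+1)(S_K+\varepsilon).$$
For some $j$ and $a$, the total payment is therefore at most $K2^{1-K}+12/L$. This proves the first claim.

**The order of the guarantee.** For $K\le\sqrt N$, take $m=1$ and $L=\lfloor\frac12\log_2N\rfloor$. This gives $\mathcal E_{\rm const}(N,K)=O(K2^{-K}+1/\log N)$. For larger $K$, the guarantee is at most its value at $\lfloor\sqrt N\rfloor$, which is $O(1/\log N)$.

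Conversely, apply Proposition 4.2 with
$$g(n)=\frac{v(1)}2\Big(1+\frac{H_n}{H_N}\Big)\qquad(n\ge1).$$
Then $w(\tau)\le v(1)\le v(|\tau|)$ on nonempty profiles. The sequence $s2^{1-s}$ is nonincreasing for $s\ge1$. By cases (a) and (b) of Appendix B.2, every nonempty profile with at most $K$ identities has
$$w(\tau)\ge\frac{v(1)}2\Big(K2^{1-K}+\frac1{H_N}\Big).$$
Dividing by $v^*$ completes the proof. ∎
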